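\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Chi}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\ub}{\underline{\beta}}
\newcommand{\ob}{\overline{\beta}}

\title{A short proof of robust efficiency for sequential estimators
in nonparametric autoregression}
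\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the truncated sequential estimator of Arkoun and
Pergamenchtchikov is robust efficient for the pointwise estimation of a varying
autoregressive coefficient. A change of time shows that this estimator is the
sum of a symmetric average of the coefficient, a martingale, and a remainder of
the order of the squared bandwidth. The same expansion gives the adaptive
convergence rate in the Gaussian model. Both lower bounds are proved directly.
\end{abstract}

\noindent{\bf AMS Subject Classification:} primary 62G08, 62L12;
secondary 62G20, 62M10.

\section{Introduction}\label{sec:In}

Consider a first order autoregression whose coefficient changes slowly in time,
\begin{equation}\label{model}
y_j=S(x_j)\,y_{j-1}+\xi_j\,,\qquad x_j=j/n\,,\quad 1\le j\le n\,.
\end{equation}
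Here $y_0$ is a constant and the noise variables $\xi_j$ are i.i.d. One wants to
recover the unknown function $S$ at a given point $z_0\in\,]0,1[$.

Models of this kind were studied in \cite{Da96} and \cite{Be00}, and minimax
rates for known regularity were found in \cite{MPR05} and \cite{ArPe08}. The
latter paper also gives the sharp constant for a nonsequential kernel estimator,
over weak H\"older classes of the type introduced in \cite{GaPe06}. Arkoun
\cite{Ark11} treated unknown regularity $\beta\le1$. She combined the Lepskii
method \cite{Le90} with a kernel version of the sequential least squares
estimator of Borisov and Konev \cite{BoKo77}. For $1<\beta<2$ the linear part of
$S$ must cancel in the bias, so it matters where the procedure stops. Arkoun and
Pergamenchtchikov \cite{ArPe13} dealt with this by computing the stopping
threshold from a pilot estimator. Their main result is that the resulting
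procedure attains the sharp minimax constant, uniformly over a class of noise
distributions. They also obtain the adaptive rate for Gaussian noise. Variants
of the procedure were later used for quadratic risks in \cite{ABP18} and
\cite{ABP21}, where a first order bound on the bias is enough.

This paper gives a simpler proof of all five theorems of \cite{ArPe13}, for the
same procedures and classes. The idea is to measure time by the observed
information $\sum y_{j-1}^2$. This clock is classical in sequential analysis
(see \cite{LaSi83}); here it is applied to the bias. If $\tau_t$ is the moment
when the information reaches the level $t$, then the estimator with threshold
$H$, unless it is truncated, equals
$$
\frac1H\int_0^H S(\tau_t/n)\,\rd t+\mbox{a martingale term}.
$$
The function $t\mapsto\tau_t/n$ is close to an affine map of $[0,H]$ onto an
interval centered at $z_0$, so the integral is close to a symmetric average of
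$S$. A single random variable controls both this approximation and the
probability of truncation.

This argument replaces the weighted concentration lemma of \cite{ArPe13}, the
study of the observations left after stopping, and two separate computations of
the bias by Riemann sums (Lemma 8.3, Proposition 5.2 and Sections 6.2--6.3
there). The pilot estimator needs only one pathwise inequality. The sharp lower
bound, which \cite{ArPe13} derives from the local asymptotic normality argument
of \cite{ArPe08}, is read off an exact Gaussian posterior. Beyond elementary
probability we use only Burkholder's inequality and the ordinary martingale
central limit theorem.

Section~\ref{sec:Sp} recalls the procedures and Section~\ref{sec:Mr} states the
theorems. Section~\ref{sec:Pr} deals with the pilot estimator and
Section~\ref{sec:St} with the change of time. The theorems are proved in
Section~\ref{sec:Prf}. The Appendix states the two martingale tools and proves
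one moment lemma.

\section{Sequential procedures}\label{sec:Sp}

The classes and procedures of this section are those of \cite{ArPe13}.

\subsection{Main conditions}

Fix $\varsigma\ge1$. Let $\cP_\varsigma$ be the set of noise densities $p$ under
which
$$
\E\,\xi_1=0\,,\qquad \E\,\xi_1^2=1\,,\qquad
\E\,\xi_1^{2k}\le\varsigma^k(2k-1)!!\quad\mbox{for all }k\ge1\,.
$$
It contains the standard Gaussian density $p_0$. We write $\E_{S,p}$, or simply
$\E$, for the expectation in the model \eqref{model}, and $\E_S=\E_{S,p_0}$.
Further, $\|X\|_q=(\E|X|^q)^{1/q}$, $\cF_j=\sigma\{y_1,\dots,y_j\}$, and
$\|\cdot\|$ is the uniform norm. For $0<\e<1$ and $L>0$ the stability set is
$$
\Theta_{\e,L}=\{S\in C^1[0,1]:\ \|S\|\le1-\e,\ \|\dot S\|\le L\}\,.
$$
We put $\theta=S(z_0)$ and $\gamma=\gamma(S)=1-\theta^2$. On this set
$\e\le\gamma\le1$.

The regularity is $\beta=1+\alpha$ with $\ua\le\alpha\le\oa$, where
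$0<\ua<\oa<1$ are fixed, and $\ub=1+\ua$, $\ob=1+\oa$. Let
$0\le\epsilon_n^*\to0$. The \emph{weak H\"older class} $\cU_n^{(\beta)}$ consists
of all $S\in\Theta_{\e,L}$ such that
\begin{equation}\label{weak}
\Big|\int_{-1}^1\big(S(z_0+uh)-S(z_0)\big)\,\rd u\Big|\le\epsilon_n^*h^\beta
\quad\mbox{for}\quad h=n^{-1/(2\beta+1)}\,.
\end{equation}
Given $L^*>0$, the \emph{strong H\"older class} $\cH^{(\beta)}$ consists of all
$S\in\Theta_{\e,L}$ such that
\begin{equation}\label{strong}
|\dot S(x)-\dot S(z_0)|\le L^*|x-z_0|^{\alpha}\,,\qquad 0\le x\le1\,.
\end{equation}

\subsection{Nonadaptive procedure}

Let $\kappa_n=1/n$ or $\kappa_n=(\ln n)/n$, and set
\begin{equation}\label{param}
h=\kappa_n^{1/(2\beta+1)}\,,\qquad \wt\epsilon=\frac{h^\alpha}{\ln n}\,,\qquad
g=(1-\wt\epsilon)h\,.
\end{equation}
The kernel is the indicator of $[-1,1]$, so only the indices in the window
$$
\{j:\ |x_j-z_0|\le h\}=\{k_0+1,\dots,k^*\}
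$$
are used. For $k_0\le k\le l\le k^*$ put $A_{k,l}=\sum_{j=k+1}^l y_{j-1}^2$.
The window is split at
$$
\nu=[nz_0-nh]+[\wt\epsilon nh]+2\,,
$$
where $[\,\cdot\,]$ is the integer part. Its first part gives the pilot
estimator and the threshold,
\begin{equation}\label{pilot}
\wh S_\nu=\frac1{A_{k_0,\nu}}\sum_{j=k_0+1}^{\nu}y_{j-1}y_j\,,\qquad
H=\frac{2ng}{1-\wt S_\nu^2}\,,
\end{equation}
where $\wt S_\nu$ is the point of $[-1+\e,1-\e]$ nearest to $\wh S_\nu$. On the
second part define
$$
\tau_t=\min\{k>\nu:\ A_{\nu,k}\ge t\}\,,\qquad 0<t\le A_{\nu,k^*}\,.
$$
On the event $\Gamma=\{A_{\nu,k^*}\ge H\}$ the sequential estimator is
\begin{equation}\label{est}
S_h^*=\frac1H\Big(\sum_{j=\nu+1}^{\tau_H-1}y_{j-1}y_j
+\varkappa\,y_{\tau_H-1}y_{\tau_H}\Big)\,,
\end{equation}
where $\varkappa\in\,]0,1]$ solves $A_{\nu,\tau_H-1}+\varkappa y_{\tau_H-1}^2=H$.
On $\Gamma^c$ one puts $S_h^*=0$.

\subsection{Adaptive procedure}

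Let $d_n=n/\ln n$, $N(\beta)=d_n^{\beta/(2\beta+1)}$ and $m=[\ln d_n]+1$. Fix
$\lambda>0$, and for $0\le k\le m$ put
$$
\beta_k=\ub+\frac km(\ob-\ub)\,,\quad h_k=d_n^{-1/(2\beta_k+1)}\,,\quad
N_k=N(\beta_k)\,,\quad r_k=\frac{\lambda}{N_k}\,.
$$
Let $\check S_k$ be the estimator \eqref{est} built with the regularity
$\beta_k$ and $\kappa_n=1/d_n$. The adaptive estimator is
$\wh S_{a,n}=\check S_{\check k}$, where
\begin{equation}\label{rule}
\check k=\max\{0\le k\le m:\ |\check S_j-\check S_k|\le r_j+r_k
\ \mbox{ for all }j\le k\}\,.
\end{equation}
The choice of $\lambda$ is governed by the exponent
$$
\rho=\frac{\ob-\ub}{(2\ub+1)(2\ob+1)}\,,\qquad\mbox{for which}\quad
N_m/N_0=d_n^{\rho}\,.
$$

\section{Main results}\label{sec:Mr}

The theorems are numbered as in the arXiv version of \cite{ArPe13}. Infima are
taken over all estimators $T_n=T_n(y_1,\dots,y_n)$.

\subsection{Robust efficient estimation}

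The robust risk and its normalization are
$$
\cR_n(T_n,S)=\sup_{p\in\cP_\varsigma}\E_{S,p}|T_n-S(z_0)|\,,\qquad
\varphi_n=n^{\beta/(2\beta+1)}\,.
$$
Let $\eta\sim\cN(0,1/2)$, so that $\E|\eta|=1/\sqrt\pi$.

\begin{theorem}\label{Th.low}
The minimax risk satisfies
$$
\liminf_{n\to\infty}\,\inf_{T_n}\,\sup_{S\in\cU_n^{(\beta)}}
\gamma^{-1/2}(S)\,\varphi_n\,\cR_n(T_n,S)\ge\E|\eta|\,.
$$
\end{theorem}

\begin{theorem}\label{Th.up}
For the estimator \eqref{est} with $\kappa_n=1/n$,
$$
\limsup_{n\to\infty}\,\sup_{S\in\cU_n^{(\beta)}}
\gamma^{-1/2}(S)\,\varphi_n\,\cR_n(S_h^*,S)\le\E|\eta|\,.
$$
\end{theorem}

\begin{remark}
Together these bounds say that $S_h^*$ is asymptotically robust efficient. The
statement of Theorem 3.2 in \cite{ArPe13} names the estimator inconsistently;
the proof given there concerns $S_h^*$.
\end{remark}

\subsection{Adaptive estimation}

For Gaussian noise the adaptive risk is
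$$
\cR_{a,n}(T_n)=\sup_{\ub\le\beta\le\ob}\ \sup_{S\in\cH^{(\beta)}}
N(\beta)\,\E_S|T_n-S(z_0)|\,.
$$

\begin{theorem}\label{Th.alow}
For every $L^*>0$ one has
$\ \liminf_{n\to\infty}\inf_{T_n}\cR_{a,n}(T_n)>0$.
\end{theorem}

\begin{theorem}\label{Th.rate}
For the estimator \eqref{est} with $\kappa_n=(\ln n)/n$,
$$
\limsup_{n\to\infty}\ \sup_{\ub\le\beta\le\ob}\ \sup_{S\in\cH^{(\beta)}}\
\frac{\cR_n(S_h^*,S)}{h^\beta+(nh)^{-1/2}}<\infty\,.
$$
\end{theorem}

\begin{theorem}\label{Th.aup}
If $\lambda>4\sqrt\rho$, then
$\ \limsup_{n\to\infty}\cR_{a,n}(\wh S_{a,n})<\infty$.
\end{theorem}

\begin{remark}
In \cite{ArPe13}, Theorem~\ref{Th.alow} is stated for large $L^*$, with a
reference to \cite{Ark11} for the proof, and Theorem~\ref{Th.aup} is stated for
$\lambda>4\sqrt{2\rho}$.
\end{remark}

\section{Properties of the pilot estimator}\label{sec:Pr}

From now on $n$ is large. Neither the constants $C$ nor the required size of $n$
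depend on $S\in\Theta_{\e,L}$, $p\in\cP_\varsigma$ or $\alpha\in[\ua,\oa]$. The
constants may depend on the order $q$ of a moment. Since $h\le n^{-1/6}$ and
$nh^{3+2\alpha}\ge1$, we have
\begin{equation}\label{scales}
\wt\epsilon\le1/2\,,\qquad \wt\epsilon nh\ge h^{-2}\,,\qquad
h/\wt\epsilon\le h^{(1-\oa)/2}\,.
\end{equation}
In particular $H\ge2ng\ge nh$. The definitions of $\nu$ and $k^*$ give
\begin{equation}\label{round}
0<\nu-n(z_0-g)\le2\,,\qquad 2ng+\wt\epsilon nh-3\le k^*-\nu\le2nh\,.
\end{equation}
So each part of the window has at least $\wt\epsilon nh\ge h^{-2}$ indices. The
window lies in $\{2,\dots,n\}$, so $y_{j-1}\ne0$ a.s.\ for all its indices $j$.

The deviation of the information from linear growth is measured by
\begin{equation}\label{D}
D_{k,l}=\max_{k\le i\le l}|\gamma A_{k,i}-(i-k)|\,.
\end{equation}
Lemma~\ref{Le.mom} shows that $\|D_{k,l}\|_q\le Ch(l-k)$ on each part of the
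window.

\begin{proposition}\label{Pr.pilot}
For every $q\ge2$,
$$
\|\wt S_\nu-\theta\|_q\le Ch\qquad\mbox{and}\qquad
\|\gamma H-2ng\|_q\le Cnh^2\,.
$$
\end{proposition}

\begin{proof}
Write $\ell=\nu-k_0$, $A=A_{k_0,\nu}$ and $D=D_{k_0,\nu}$. Then $\ell\le A+D$ and
$|\wt S_\nu-\theta|\le\min(|\wh S_\nu-\theta|,2)$. Since
$|S(x_j)-\theta|\le Lh$ in the window,
$$
\ell\,|\wt S_\nu-\theta|\le A\,|\wh S_\nu-\theta|+2D
\le LhA+\Big|\sum_{j=k_0+1}^{\nu}y_{j-1}\xi_j\Big|+2D\,.
$$
By Lemma~\ref{Le.mom}, each term on the right has $L_q$ norm at most $Ch\ell$.
This is the first bound. The second follows from
$$
|\gamma H-2ng|=2ng\,\frac{|\wt S_\nu^2-\theta^2|}{1-\wt S_\nu^2}
\le\frac{4nh}{\e}\,|\wt S_\nu-\theta|\,.
$$
\end{proof}

\section{Properties of the stopping times $\tau_t$}\label{sec:St}

For $\nu<j\le k^*$ define weights $w_j\in[0,1]$ by
\begin{equation}\label{weights}
w_j\,y_{j-1}^2=\min(A_{\nu,j},H)-\min(A_{\nu,j-1},H)\,.
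\end{equation}
Sums containing $w_j$ run over this range. On $\Gamma$ the weight is $1$ for
$j<\tau_H$, $\varkappa$ for $j=\tau_H$ and $0$ for $j>\tau_H$. Hence
$S_h^*=H^{-1}\sum w_jy_{j-1}y_j$ on $\Gamma$. Put
$$
\overline S=\frac1{2g}\int_{z_0-g}^{z_0+g}S(x)\,\rd x\,,\qquad
Z=\frac1H\sum w_j\,y_{j-1}\xi_j\,.
$$
The coefficient $w_jy_{j-1}/H$ of $\xi_j$ is $\cF_{j-1}$-measurable, and
$\sum w_jy_{j-1}^2\le H$. Therefore
\begin{equation}\label{var}
\frac1{H^2}\sum w_j^2y_{j-1}^2\le\frac1{nh}\qquad\mbox{and}\qquad
\E Z^2\le\frac1{nh}\,.
\end{equation}
All three upper bounds come from the following expansion.

\begin{proposition}\label{Pr.main}
For all $S\in\Theta_{\e,L}$ and $p\in\cP_\varsigma$,
$$
\P(\Gamma^c)\le Ch^4\qquad\mbox{and}\qquad
\E\,|S_h^*-\overline S-Z|\le Ch^2\,.
$$
\end{proposition}

\begin{proof}
Let $D=D_{\nu,k^*}$ and
$$
W=D+|\gamma H-2ng|+3\,.
$$
Lemma~\ref{Le.mom} and Proposition~\ref{Pr.pilot} give $\|W\|_q\le Cnh^2$ for
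every $q\ge2$.

On $\Gamma$, the number \eqref{weights} is the length of
$\{0<t\le H:\tau_t=j\}$. So \eqref{model} yields
\begin{equation}\label{change}
S_h^*-Z=\frac1H\sum w_j\,y_{j-1}^2S(x_j)=\int_0^1S(\tau_{vH}/n)\,\rd v\,.
\end{equation}
From $A_{\nu,\tau_t-1}<t\le A_{\nu,\tau_t}$ and \eqref{D} we get
$|\tau_t-\nu-\gamma t|\le D+1$. Taking $t=vH$ and using \eqref{round}, we obtain
$$
|\tau_{vH}/n-(z_0-g+2gv)|\le W/n\,,\qquad 0<v\le1\,.
$$
As $\overline S=\int_0^1S(z_0-g+2gv)\,\rd v$, it follows that
$|S_h^*-\overline S-Z|\le LW/n$ on $\Gamma$.

On $\Gamma^c$, by \eqref{round} and \eqref{D},
$$
2ng+\wt\epsilon nh-3\le k^*-\nu\le\gamma A_{\nu,k^*}+D<\gamma H+D\,,
$$
so $W>\wt\epsilon nh$. Markov's inequality with $q=8/(1-\oa)$ and \eqref{scales}
give $\P(\Gamma^c)\le C(h/\wt\epsilon)^q\le Ch^4$. Finally, since $S_h^*=0$ on
$\Gamma^c$ and $\|Z\|_2\le1$,
$$
\E\,|S_h^*-\overline S-Z|\le\frac Ln\,\E W+\E(1+|Z|)\Chi_{\Gamma^c}
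\le Ch^2+2\sqrt{\P(\Gamma^c)}\le Ch^2\,.
$$
\end{proof}

\section{Proofs}\label{sec:Prf}

\subsection{Proof of Theorem~\ref{Th.low}}\label{sub:low}

We take a one-parameter family as in \cite{GaPe06} and \cite{ArPe08}. We give it
a wide Gaussian prior, as in the classical proof that a normal sample mean is
minimax \cite[Section 5.1]{LeCa98}. It suffices to consider $p=p_0$ and to drop
the factor $\gamma^{-1/2}\ge1$.

Let $V$ be a smooth function supported in $[-1,1]$, with $V(0)=1$ and
$\int V=2$. The number $\sigma^2=\int V^2$ can be made arbitrarily close to $2$.
Indeed, take a smooth cutoff $0\le\chi\le1$ supported in $[-1,1]$ and equal to
$1$ on $[-1+\delta,1-\delta]$. Add $(2-\int\chi)$ times a fixed smooth
probability density supported in $]0,1[$, and let $\delta$ be small.

Let $h=n^{-1/(2\beta+1)}$, so that $\varphi_n=h^{-\beta}=\sqrt{nh}$, and set
$$
S_u(x)=\frac u{\varphi_n}V\Big(\frac{x-z_0}h\Big)\,,\qquad u\in\mathbb R\,.
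$$
The model \eqref{model} is defined for every $u$; write $\E_u=\E_{S_u}$. The
integral in \eqref{weak} vanishes for $S_u$, and
$\|S_u\|+\|\dot S_u\|\le C|u|h^\alpha$. Hence $S_u\in\cU_n^{(\beta)}$ for
$|u|\le B_n$, with some $B_n\to\infty$.

Given $T_n$, let $\wh u$ be the projection of $\varphi_nT_n$ on $[-B_n,B_n]$, and
let $\Pi=\cN(0,b)$. Since $|\wh u-u|\le2|u|$ for $|u|>B_n$,
\begin{equation}\label{bayes}
\sup_{|u|\le B_n}\varphi_n\E_u|T_n-S_u(z_0)|
\ge\int\E_u|\wh u-u|\,\Pi(\rd u)-2\int_{|u|>B_n}|u|\,\Pi(\rd u)\,.
\end{equation}
The last term tends to zero. The log-likelihood is, up to a constant,
$-\frac12\sum_j(y_j-S_u(x_j)y_{j-1})^2$. This is a quadratic polynomial in $u$
with leading term $-I_nu^2/2$, where
$$
I_n=\frac1{nh}\sum_{j=1}^nV^2\Big(\frac{x_j-z_0}h\Big)y_{j-1}^2\,.
$$
So the posterior law of $u$ is Gaussian with variance $(I_n+1/b)^{-1}$. The mean
distance of a Gaussian variable from any point is at least $\sqrt{2/\pi}$ times
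its standard deviation. Together with Jensen's inequality, this gives
$$
\int\E_u|\wh u-u|\,\Pi(\rd u)
\ge\sqrt{2/\pi}\int(\E_uI_n+1/b)^{-1/2}\,\Pi(\rd u)\,.
$$
The right side does not depend on $T_n$. For fixed $u$, by \eqref{moments},
$\E_uy_j^2=1+S_u^2(x_j)\E_uy_{j-1}^2\to1$ uniformly in $1\le j\le n$. Hence
$\E_uI_n\to\sigma^2$. By \eqref{bayes} and Fatou's lemma, the lower limit in the
theorem is at least $\sqrt{2/\pi}\,(\sigma^2+1/b)^{-1/2}$. Let $b\to\infty$ and
$\sigma^2\to2$. \qed

\subsection{Proof of Theorem~\ref{Th.up}}

Again $\varphi_n=h^{-\beta}=\sqrt{nh}$. The set $\{g<|x-z_0|\le h\}$ has length
$2\wt\epsilon h$, and $|S-\theta|\le Lh$ on it. So for $S\in\cU_n^{(\beta)}$,
$$
|\overline S-\theta|\le\frac{\epsilon_n^*h^{\beta+1}+2L\wt\epsilon h^2}{2g}
\le\Big(\epsilon_n^*+\frac{2L}{\ln n}\Big)h^\beta\,.
$$
As $\beta<2$, Proposition~\ref{Pr.main} now gives
$\varphi_n\E|S_h^*-\theta-Z|\to0$, uniformly over $\cU_n^{(\beta)}$ and
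$\cP_\varsigma$. It remains to show that
\begin{equation}\label{limit}
\gamma^{-1/2}\varphi_n\,\E|Z|\to\E|\eta|
\end{equation}
uniformly, that is, along every sequence
$(S_n,p_n)\in\Theta_{\e,L}\times\cP_\varsigma$.

Fix such a sequence and consider the martingale differences
$X_j=w_jy_{j-1}\xi_j/\sqrt H$. By \eqref{moments} and $H\ge nh$, we have
$\sum\E X_j^4\le C/(nh)\to0$. On $\Gamma$, $\sum w_jy_{j-1}^2=H$ and at most one
weight differs from $0$ and $1$. Hence on $\Gamma$
$$
0\le1-\sum\E(X_j^2|\cF_{j-1})=\frac1H\sum w_j(1-w_j)y_{j-1}^2
\le\frac1{nh}\max_{\nu<j\le k^*}y_{j-1}^2\,.
$$
The right side has second moment at most $C/(nh)$, and $\P(\Gamma)\to1$. Thus
Lemma~\ref{Le.clt} gives $\sqrt H\,Z\Rightarrow\cN(0,1)$. By
Proposition~\ref{Pr.pilot}, $\gamma H/(nh)\to2$ in probability. Therefore
$\gamma^{-1/2}\varphi_nZ\Rightarrow\eta$. By \eqref{var} these variables have
second moments at most $1/\e$, so they are uniformly integrable, and
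\eqref{limit} follows. \qed

\subsection{Proof of Theorem~\ref{Th.alow}}

This is the two-point argument that goes back to Lepskii \cite{Le90}. Fix a
function $V$ as in Section~\ref{sub:low}. We compare the zero function, which
lies in $\cH^{(\ob)}$, with
$$
S(x)=\frac c{N_0}V\Big(\frac{x-z_0}{h_0}\Big)\,,\qquad 0<c\le1\,.
$$
We have $1/N_0=h_0^{\ub}$ and $|\dot V(u)-\dot V(0)|\le C|u|^{\ua}$. So
$S\in\cH^{(\ub)}$ for small $c$ and all large $n$. By \eqref{moments}, the
Kullback--Leibler divergence of $\P_S$ from $\P_0$ is
$$
K=\frac12\sum_{j=1}^nS^2(x_j)\,\E_Sy_{j-1}^2\le Cc^2\,\frac{nh_0}{N_0^2}
=Cc^2\ln n\,.
$$
Fix $c$ so small that also $Cc^2<\rho/2$. Suppose that $\cR_{a,n}(T_n)\le c/4$,
and let $G=\{T_n\ge c/(2N_0)\}$. Markov's inequality gives $\P_S(G)\ge1/2$ and
$\P_0(G)\le N_0/N_m=d_n^{-\rho}$. Restricting both laws to $\{G,G^c\}$ does not
increase the divergence, so
$$
K\ge\P_S(G)\ln\frac1{\P_0(G)}-\ln2\ge\frac\rho2\ln d_n-\ln2\,.
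$$
For large $n$ the two bounds on $K$ are incompatible. Hence
$\inf_{T_n}\cR_{a,n}(T_n)\ge c/4$ for all large $n$. \qed

\subsection{Proof of Theorem~\ref{Th.rate}}

Let $S\in\cH^{(\beta)}$. The function $\dot S(z_0)(x-z_0)$ has mean zero on
$[z_0-g,z_0+g]$, so \eqref{strong} gives $|\overline S-\theta|\le L^*h^\beta$. By
Proposition~\ref{Pr.main},
\begin{equation}\label{bias}
\E\,|S_h^*-\theta-Z|\le Ch^\beta\,.
\end{equation}
Together with \eqref{var}, this proves the theorem. \qed

\begin{remark}\label{Re.bias}
Proposition~\ref{Pr.main} assumes only that $S\in\Theta_{\e,L}$. So \eqref{bias}
holds, with $\beta$ the regularity of $S$, whichever regularity in $[\ub,\ob]$ is
used to build the procedure. The next proof needs this. The bias estimates in
\cite[Section 6.3]{ArPe13} contain a term of order $\wt\epsilon h$, which for a
procedure built with $\beta_j<\beta$ can be much larger than $h_j^\beta$.
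\end{remark}

\subsection{Proof of Theorem~\ref{Th.aup}}

We follow the usual scheme of Lepskii's method. Since $m/2\le\ln d_n\le m$,
\begin{equation}\label{grid}
\frac{\ob-\ub}{25}\le\ln\frac{h_{j+1}}{h_j}
=\frac{2(\ob-\ub)}{(2\beta_j+1)(2\beta_{j+1}+1)}\,\frac{\ln d_n}m\le\frac29\,.
\end{equation}
As $N_j^2=d_nh_j$, it follows that $r_{j+1}\le r_j\le2r_{j+1}$. Let
$S\in\cH^{(\beta)}$, let $i$ be the largest index with $\beta_i\le\beta$, and put
$e_j=|\check S_j-\theta|$. We claim that
\begin{equation}\label{lepski}
e_{\check k}\le3r_i+2\sum_{j\le i}e_j\Chi_{\{e_j>r_j\}}\,.
\end{equation}
If $\check k\ge i$, then \eqref{rule} gives $e_{\check k}\le e_i+2r_i$, which
implies \eqref{lepski}. If $\check k<i$, then the index $\check k+1$ fails the
test in \eqref{rule}, so $e_l>r_l$ for some $l\le\check k+1\le i$. Now either
$e_{\check k}>r_{\check k}$, or $e_{\check k}\le r_{\check k}\le2r_l<2e_l$. In
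both cases \eqref{lepski} holds.

Let $Z_j$ be the martingale term of $\check S_j$, and let
$b_j=|\check S_j-\theta-Z_j|$. Since $e_j\le2\max(b_j,|Z_j|)$, we deduce from
\eqref{lepski} that
\begin{equation}\label{three}
\E_Se_{\check k}\le3r_i+4\sum_{j\le i}\E_Sb_j
+4\sum_{j\le i}\E_S|Z_j|\Chi_{\{|Z_j|>r_j/2\}}\,.
\end{equation}
By the choice of $i$, we have $r_i\le2\lambda/N(\beta)$. By Remark~\ref{Re.bias}
and the geometric growth \eqref{grid},
$$
\sum_{j\le i}\E_Sb_j\le C\sum_{j\le i}h_j^\beta\le Ch_i^\beta\le C/N(\beta)\,.
$$

For the last sum we use that the noise is Gaussian. By successive conditioning,
$\exp\{tZ-\frac{t^2}{2H^2}\sum w_k^2y_{k-1}^2\}$ has mean one for every real $t$.
Then \eqref{var} gives $\E_S\exp(tZ_j)\le\exp(t^2/(2nh_j))$. Since
$nh_jr_j^2=\lambda^2\ln n$, Chernoff's bound yields
$$
\P_S(|Z_j|>r_j/2)\le2n^{-\lambda^2/8}\,.
$$
Also $\|Z_j\|_2\le(nh_j)^{-1/2}\le1/N_0\le n^\rho/N(\beta)$. By the
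Cauchy--Schwarz inequality, the last sum in \eqref{three} is at most
$$
\sqrt2\,(m+1)\,n^{\rho-\lambda^2/16}/N(\beta)\le C/N(\beta)\,,
$$
because $\lambda^2>16\rho$. Thus $N(\beta)\,\E_Se_{\check k}\le C$, uniformly in
$\beta$ and $S$. \qed

\section{Appendix}

\subsection{Two classical martingale results}

The first result is Burkholder's inequality, combined with the inequalities of
Doob and Minkowski; see \cite[Theorems 2.2 and 2.10]{HaHe80}.

\begin{lemma}\label{Le.burk}
For $q\ge2$ there is a constant $c_q$ such that all martingale differences
$\mu_1,\dots,\mu_\ell$ satisfy
$$
\Big\|\max_{i\le\ell}\Big|\sum_{j\le i}\mu_j\Big|\,\Big\|_q
\le c_q\Big(\sum_{j\le\ell}\|\mu_j\|_q^2\Big)^{1/2}\,.
$$
\end{lemma}

The second is the central limit theorem \cite[Theorem 35.12]{Bi95}, with
Lyapunov's condition in place of Lindeberg's.

\begin{lemma}\label{Le.clt}
For each $n$ let $(X_{n,j},\cF_{n,j})_j$ be a finite sequence of martingale
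differences, on a probability space that may depend on $n$. If
$\sum_j\E X_{n,j}^4\to0$ and $\sum_j\E(X_{n,j}^2|\cF_{n,j-1})\to1$ in
probability, then $\sum_jX_{n,j}\Rightarrow\cN(0,1)$.
\end{lemma}

\subsection{Moment bounds for the process \eqref{model}}

We square the recursion, as is done in \cite[Lemma A.2]{ArPe08} and
\cite[Lemma 8.3]{ArPe13}. No weight function is needed here, so the sum
telescopes.

\begin{lemma}\label{Le.mom}
Let $q\ge2$, $S\in\Theta_{\e,L}$ and $p\in\cP_\varsigma$. Then
\begin{equation}\label{moments}
\max_{0\le j\le n}\|y_j\|_q\le C\,.
\end{equation}
If $k_0\le k<k+\ell\le k^*$ and $\ell\ge h^{-2}$, then
$$
\|A_{k,k+\ell}\|_q\le C\ell\,,\qquad
\Big\|\sum_{j=k+1}^{k+\ell}y_{j-1}\xi_j\Big\|_q\le Ch\ell\,,\qquad
\|D_{k,k+\ell}\|_q\le Ch\ell\,.
$$
\end{lemma}

\begin{proof}
Iterating $\|y_j\|_q\le(1-\e)\|y_{j-1}\|_q+\|\xi_1\|_q$ gives \eqref{moments} for
every $q$, and hence the bound on $A_{k,k+\ell}$. The next bound follows from
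Lemma~\ref{Le.burk}, because $\sqrt\ell\le h\ell$.

For the last bound write $y_j^2=S^2(x_j)y_{j-1}^2+1+\mu_j$. The variables
$\mu_j=2S(x_j)y_{j-1}\xi_j+\xi_j^2-1$ are martingale differences with
$\|\mu_j\|_q\le C$. Summing over $k<j\le i$ gives
$$
\gamma A_{k,i}-(i-k)=(y_k^2-y_i^2)
+\sum_{j=k+1}^i\big(S^2(x_j)-\theta^2\big)y_{j-1}^2+\sum_{j=k+1}^i\mu_j\,.
$$
Take the maximum modulus over $k\le i\le k+\ell$, and then the $L_q$ norm. The
first term contributes at most $C(\ell+1)^{1/q}\le C\sqrt\ell$, by
\eqref{moments}. The second contributes at most
$2Lh\|A_{k,k+\ell}\|_q\le Ch\ell$. The third contributes at most $C\sqrt\ell$, by
Lemma~\ref{Le.burk}. Since $\sqrt\ell\le h\ell$, the proof is complete.
\end{proof}

\end{document}
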